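# The square root bound in large sparse convex minimax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study minimization of the maximum of $m$ Lipschitz continuous convex functions over an explicitly given polytope in the unit cube. Each function depends on at most $k$ variables and is known only through evaluations. We count sweeps, in which every function is evaluated once; all other computation is free. Interior-point theory gives accuracy $\varepsilon$ after about $\sqrt m$ sweeps. For every fixed $k\ge3$, we describe a deterministic primal method that needs only $m^{1/2-1/(2k-2)}$ sweeps, up to a factor polylogarithmic in $m/\varepsilon$. We also prove that, for any $\gamma>0$ and large $m$, no method, even a randomized one, can guarantee an accuracy of order $m^{-2}$ within $m^{1/2-1/k-\gamma}$ sweeps. The hard problems are smooth and have polynomially many explicit linear constraints, which are not counted in $m$. Thus the optimal exponent is $1/2-\Theta(1/k)$. Its exact value remains open.

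**Keywords:**

Minimax optimization, large-scale optimization, partial separability, interior-point methods, cutting planes, evaluation complexity, lower bounds.

## 1 Introduction

We deal with the problem

$$\text{minimize}\quad F(x)=\max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad x\in X, \tag{1}$$

whose optimal value is denoted by $F^*$, under the following assumptions.

**Assumption 1.** The set $X\subset[0,1]^n$ is a nonempty polytope given by explicit linear constraints.

**Assumption 2.** Each element $f_i$ depends on at most $k$ variables, whose indices are known. As a function on $R^k$, it is convex and Lipschitz continuous with constant $1$.

Throughout, $k\ge3$ is fixed, $0<\varepsilon\le1/2$ and $\Lambda=\ln(4m/\varepsilon)$. Unless stated otherwise, positive constants $c$, $C$ and the constants in $O(\cdot)$ depend only on $k$.

Lukšan, Matonoha and Vlček [15] solve unconstrained, possibly nonconvex minimax problems with small elements by a primal interior-point method. They prove global convergence and compare methods, among other criteria, by the numbers of function and gradient evaluations. When the dimension grows from 200 to 1000, the number of gradient evaluations of their best variant grows from 1338 to 1551 on one test collection and from 2454 to 7880 on another. This raises the question of how fast the number of evaluations *must* grow when the elements stay small. We study it for convex problems solved to high accuracy.

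In one *sweep*, a method chooses a point of $R^k$ for each element and receives the value and a subgradient of the element there. The points need not be related to each other or to $X$. A sweep has the cost of one evaluation of all $f_i$ and their gradients. If every variable occurs in at most $\Delta$ elements, the elements split into $k(\Delta-1)+1$ groups, within which no variable is shared. A sweep can then be assembled from that many ordinary evaluations at common points, as in sparse differencing [6]. Only sweeps are counted.

The best bound for high accuracy that we know comes from path following [17], [20]. With the universal barrier for each element, it gives $\sqrt m$ sweeps up to logarithmic factors; see the discussion in [8]. Dong et al. [8] need only $O(km\ln(km/\varepsilon))$ element evaluations in total, but make them sequentially (see also [10]). Their result does not reduce the number of sweeps. Methods for general composite functions [7] have, without uniform convexity, bounds polynomial in $1/\varepsilon$. Separable problems are treated in [12]. Partial separability [11] has mostly served to save linear algebra and storage, and the nonconvex complexity bounds in [5] have the same order as without it. The known lower bounds for parallel convex optimization [2], [16] use functions of many variables.

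We prove two results under Assumptions 1 and 2.

- A point $x\in X$ with $F(x)\le F^*+\varepsilon$ can be found in $m^{1/2-1/(2k-2)}\Lambda^{O(k^2)}$ sweeps, regardless of $n$ and of the number of constraints defining $X$ (Theorem 1).
- For every $\gamma>0$ and large $m$, no method can guarantee accuracy $1/(128m^2)$ within $m^{1/2-1/k-\gamma}$ sweeps. This holds even with randomization, smooth elements and derivatives of all orders. The hard problems have $m^{O(1)}$ variables and explicit linear constraints, where the exponent depends on $k$ and $\gamma$ (Theorem 2).

Hence the square root can be beaten for every fixed element size, while no exponent below $1/2$ is valid for all element sizes.

| $k$ | Lower bound | Upper bound | Path following |
|---|---|---|---|
| 3 | 1/6 | 1/4 | 1/2 |
| 4 | 1/4 | 1/3 | 1/2 |
| 10 | 2/5 | 4/9 | 1/2 |

Table 1: Exponents of $m$ in the number of sweeps.

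Several known ideas enter the proofs. The method uses cutting planes [14], together with inner information about each element as in [8]. Progress is measured by a polar volume, as in the universal barrier [17]. Models are renewed only when this volume drops, in analogy with the determinant rule in [1]. The packing argument in Lemma 3 adapts that of Dudley [9]. The entropy term in (8) comes from online covering [3].

The lower bound uses pointer chasing [19], polynomial designs [18] and secret sharing by random codes [4]. Error correction was used in [13] to make linear programs that simulate computations robust. To our knowledge, the two bounds are new, as are the step-length rule and the hierarchical placement of data on which they rest.

Section 2 states the method, and Section 3 describes the two procedures by which it examines an element. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats sums of elements and discusses the scope of the results.

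## 2 Description of the method

The basic algorithm receives a level $z$. It either finds $w\in X$ with $F(w)\le z+\varepsilon$ or establishes that $F^*>z$. We subtract $z$ from all el   ements, so that the level is zero. In expressions concerning one element we omit the index $i$ and restrict points to the variables of that element.

A *linearization* of $f$ is a function $\ell(y)=f(x)+g^T(y-x)$ with $x\in R^k$ and $g\in\partial f(x)$. Put $d=k+2$. For $U=(u,t,\beta)\in R^k\times R\times R$, define the linear functional

$$s_\ell(U)=\beta-t\,\ell(0)-g^Tu .$$

If $t>0$, then

$$\min_\ell s_\ell(U)=\beta-tf(u/t), \tag{2}$$

and one evaluation at $u/t$ yields a minimizing $\ell$. Let $\mathcal S_0$ consist of the $d$ functionals $t$, $t+u_1,\dots,t+u_k$, $t+\beta$. Let $\mathcal S$ consist of $\mathcal S_0$ and all $s_\ell$. For $y\in[0,1]^k$, write $\hat y=(y,1,0)$. Then $f(y)\le0$ if and only if $s(\hat y)\ge0$ for all $s\in\mathcal S$. A constraint $s(\hat y)\ge0$ is called a *cut*.

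The algorithm works in *cycles*. A cycle starts with a number $\delta\in(\varepsilon,\sqrt k]$ and a point $w\in X$ such that $F(w)\le\delta$. For each element, put $Z^0=(w,1,2\delta)$. Since $\ell(w)\le\delta$, we have

$$s_\ell(Z^0)=2\delta-\ell(w)\ge\max(\delta,|\ell(w)|). \tag{3}$$

The cycle adds multiples of vectors $\hat y$ to $Z^0$ while keeping all functionals in $\mathcal S$ positive. We call $Z$ *admissible* if $Z=Z^0+\tau\hat y$ for some $0\le\tau\le3$ and $y\in[0,1]^k$, and

$$s(Z)\ge s(Z^0)/2\qquad\forall s\in\mathcal S .$$

We use the parameters

$$\begin{gathered}
\alpha=\frac{k-2}{2k-2},\qquad R=4m^{\alpha},\qquad H=4m^{1-\alpha},\\
E=\lceil C_1\Lambda\rceil,\qquad \kappa=\frac1{4E},\qquad q=\lceil C_2\Lambda^{k+3}\rceil,\qquad M=128Eq^2m,\\
K=\lceil320q^3\ln(qM)\rceil,\qquad J=\left\lceil \frac{2EMK}{H}+\frac{4R}{\kappa}\right\rceil+2,\qquad T=KJ .
\end{gathered} \tag{4}$$

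Here $C_1$ and then $C_2$ are chosen sufficiently large. Note that $E\le J\le T\le m^\alpha\Lambda^{O(k)}$.

Elements are examined by two procedures, which are described in Section 3. Procedure A receives an admissible vector $Z$, called an *anchor*. It returns a set $\mathcal B$ with $\mathcal S_0\subset\mathcal B\subset\mathcal S$ and $|\mathcal B|\le q$. For vectors $U$ with $s(U)\ge0$ for all $s\in\mathcal B$, we define

$$|U|_Z=\max_{s\in\mathcal B}\frac{s(U)}{s(Z)},\qquad \sigma_Z(U)=\sum_{s\in\mathcal B}\frac{s(U)}{s(Z)}, \tag{5}$$

so that $|U|_Z\le\sigma_Z(U)\le q|U|_Z$. The procedure guarantees that every such $U$ satisfies

$$-\kappa|U|_Z\le\frac{s(U)}{s(Z)}\le2|U|_Z\qquad\forall s\in\mathcal S . \tag{6}$$

The set and the functional obtained at $Z^0$ are denoted by $\mathcal B^0$ and $\sigma^0$.

Procedure B is called once per cycle and returns a finite set $\mathcal C\subset\mathcal S$. It guarantees that if $y\in[0,1]^k$ satisfies the cuts in $\mathcal B^0\cup\mathcal C$ and $\sigma^0(\hat y)\le H$, then

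$$s(\hat y)\ge-2R\,s(Z^0)\qquad\forall s\in\mathcal S . \tag{7}$$

Directions are obtained by minimizing the convex function

$$B(y)=\sum_{i=1}^m\left[J r_i\,\psi\!\left(\frac{\sigma_i^0(\hat y)}{r_i}\right)-T\ln\left(1+\frac{\sigma_{Z_i}(\hat y)}{T}\right)\right]. \tag{8}$$

Here $Z_i$ is the current anchor of the $i$-th element and $r_i>0$ is a weight. The function $\psi$ is given by $\psi(a)=0$ for $a\le1$ and $\psi(a)=a\ln a-a+1$ for $a\ge1$.

**Algorithm 1.**

**Data:** Level $z$, accuracy $\varepsilon$, parameters (4).

**Input:** A point $w\in X$ with $F(w)\le z+\sqrt k$.

**Step 1:** *Initiation.* Subtract $z$ from all elements. Set $\delta:=\sqrt k$.

**Step 2:** *Start of a cycle.* If $\delta\le\varepsilon$, return $w$. Otherwise set $\tau:=0$. For every $i$, set $Z_i:=Z_i^0$, $U_i:=0$ and $r_i:=H/2$, and call Procedures A and B.

**Step 3:** *Direction determination.* Minimize (8) over the points $y\in X$ that satisfy all cuts returned in this cycle and the inequality $\sum_i\sigma_i^0(\hat y)\le qM$. If there is no such point, stop with failure. Set $r_i:=\max(r_i,\sigma_i^0(\hat y))$ for every $i$. Call the $i$-th element *heavy* in this step if $\sigma_i^0(\hat y)>H$.

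**Step 4:** *Step-length selection.* Find the largest $\lambda\le\min(1/T,3-\tau)$ such that $|U_i+\lambda\hat y|_{Z_i}\le1$ for all heavy elements. The step is *full* if $\lambda=1/T$ and *short* otherwise. If it is the $J$-th short step of this cycle, stop with failure.

**Step 5:** *Update.* Set $\tau:=\tau+\lambda$ and $U_i:=U_i+\lambda\hat y$ for every $i$. Whenever $|U_i|_{Z_i}\ge1$, set $Z_i:=Z_i+U_i$ and $U_i:=0$, and call Procedure A at the new anchor. If $\tau<3$, go to Step 3.

**Step 6:** *End of the cycle.* Set $w:=(w+\sum\lambda y)/4$, where the sum runs over the steps of this cycle. Set $\delta:=\delta/2$ and go to Step 2.

The choice of $\alpha$ balances two costs. Procedure B needs about $(H/R)^{(k-2)/2}$ sweeps and allows steps of length about $1/R$ for all elements that are not heavy. A heavy element can shorten a step, but it then changes its anchor, which can happen at most $E$ times in a cycle. The first term in (8) ensures that only about $m/H$ elements ever become heavy. The second term centers the iterates, which keeps that count valid in the next cycle.

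## 3 Implementation details

For $\mathcal B\subset\mathcal S$ and admissible $Z$, define

$$P(\mathcal B,Z)=\operatorname{conv}\big(\{0\}\cup\{s/s(Z):s\in\mathcal B\}\big)\subset R^d .$$

The functionals in $\mathcal S_0$ form a basis with determinant $\pm1$, and their values at $Z$ lie in $[1,C]$. By (3), we have $\|s\|\le Cs(Z^0)/\varepsilon$ for all $s\in\mathcal S$. Therefore

$$c\le\operatorname{vol}P(\mathcal B,Z)\le(C/\varepsilon)^d\qquad\text{if }\mathcal S_0\subset\mathcal B\subset\mathcal S . \tag{9}$$

**Lemma 1.** *Let $P'\subset P\subset R^d$ be nonempty bounded convex sets and let $\theta>0$. Let $\phi$ be an affine function such that $\phi\ge0$ on $P'$, $\phi\le1$ on $P$, and $\phi(a)\le-\theta$ for some $a\in P$. Then*

$$\operatorname{vol}P'\le\left(1-\Big(\frac{\theta}{1+\theta}\Big)^d\right)\operatorname{vol}P .$$

**Proof.** The set $a+\frac{\theta}{1+\theta}(P-a)$ is contained in $P$, and $\phi\le0$ on it. Thus it meets $P'$ only within a hyperplane. $\square$

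**Procedure A.** Start with $\mathcal B=\mathcal S_0$. Form the bounded polytope

$$Q=\{U\in R^d:\ 0\le s(U)\le s(Z)\quad\forall s\in\mathcal B\}.$$

For each vertex $U$ of $Q$, test whether $s_\ell(U+\kappa Z)\ge0$ for all $\ell$. By (2), this takes one evaluation, since the $t$-coordinate of $U+\kappa Z$ is positive. If a test fails, add the violating $s_\ell$ to $\mathcal B$ and repeat with the new polytope $Q$. Otherwise return $\mathcal B$.

**Lemma 2.** *For admissible $Z$, Procedure A terminates after $\Lambda^{O(k^2)}$ evaluations. On termination, $|\mathcal B|\le q$ and (6) holds.*

**Proof.** (a) Suppose that $s$ is added because of a vertex $U$. The function $\phi(p)=p(U)$ has values in $[0,1]$ on $P(\mathcal B,Z)$, and $\phi(s/s(Z))<-\kappa$. By Lemma 1, the addition divides $\operatorname{vol}P(\mathcal B,Z)$ by a number not exceeding $1-(\kappa/2)^d$. By (9), there are $O(\kappa^{-d}\Lambda)$ additions, so $|\mathcal B|\le q$. Each polytope $Q$ has at most $(2q)^d$ vertices, which gives the number of evaluations.

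(b) On termination, $s(U)\ge-\kappa s(Z)$ for all $s\in\mathcal S$ and all vertices of $Q$, hence for all $U\in Q$. The polytope $Q$ is invariant under $U\mapsto Z-U$. Thus we also have $s(U)\le(1+\kappa)s(Z)$ on $Q$. Now (6) follows by homogeneity. $\square$

Procedure B relies on a packing bound. We write $a^+=\max(a,0)$.

**Lemma 3.** *Let $A\ge1$. Let $h_j,v_j\in R^k$, $1\le j\le N$, be vectors whose products $a_{ij}=h_i^Tv_j$ satisfy*

$$|a_{ij}|\le A,\qquad a_{jj}\ge1,\qquad a_{ij}^++a_{ji}^+\le15/8\quad(i\ne j).$$

*Then $N\le CA^{(k-2)/2}\ln^2(2A)$.*

**Proof.** (a) Among the $v_j$, choose a basis of their span that has maximum volume. By Cramer's rule, all $v_j$ have coordinates in $[-1,1]$ in this basis. The dual coordinates of the $h_j$ lie in $[-A,A]$. Padding with zeros if necessary, we may therefore assume that $\|v_j\|\le\sqrt k$ and $\|h_j\|\le\sqrt kA$. Since $a_{jj}\ge1$, we also have $\|v_j\|\ge1/(\sqrt kA)$ and $\|h_j\|\ge1/\sqrt k$.

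(b) Apply one random rotation to all the vectors. For a suitable $c>0$, each index $j$ satisfies $|v_{j1}|\ge c\|v_j\|$ and $|h_{j2}|\ge c\|h_j\|$ with probability at least $1/2$. Fix a rotation for which half of the indices have this property, and discard the others. Split the remaining indices into $O(\ln^2(2A))$ classes such that, within a class, $v_{j1}/\bar v$ and $h_{j2}/\bar h$ lie in $[1,1.01]$ for some nonzero numbers $\bar v$ and $\bar h$.

(c) Consider one class. Multiply each vector by a factor in $[1/1.01,1]$ so that $v_{j1}=\bar v$ and $h_{j2}=\bar h$. For $i\ne j$ we then have

$$(h_i-h_j)^T(v_i-v_j)\ge\frac2{1.01^2}-\frac{15}8\ge\frac1{12}.$$

The first two coordinates contribute nothing to this product. Let $h_j'$ and $v_j'$ consist of the other $k-2$ coordinates, and put $p_j=h_j'/A+v_j'$. Then $\|p_j\|\le2\sqrt k$ and

$$\|p_i-p_j\|^2\ge\frac4A(h_i'-h_j')^T(v_i'-v_j')\ge\frac1{3A}.$$

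Comparing volumes in $R^{k-2}$, we see that the class has $O(A^{(k-2)/2})$ members. $\square$

For a linearization $\ell$ with gradient $g$, put $h_\ell=g/s_\ell(Z^0)$.

**Procedure B.** Start with $\mathcal C=\emptyset$ and

$$\begin{aligned}
V&=\{y-w:\ y\in[0,1]^k,\ \ s(\hat y)\ge0\ \ \forall s\in\mathcal B^0,\ \ \sigma^0(\hat y)\le H\},\\
G&=\{h\in R^k:\ |h^Tv|\le3H\ \ \forall v\in V\}.
\end{aligned}$$

Let $j_0$ be the least integer with $R(9/8)^{j_0}\ge3H$. Go through the values $\rho=R(9/8)^j$ for $j=j_0,j_0-1,\dots,0$. For each of them, as long as there are $h\in G$ and $v\in V$ with $h^Tv>\rho$, evaluate $f$ at $x=w+4v/(3\rho)$ and distinguish two cases.

*Case 1:* If $f(x)\le2\delta$, intersect $G$ with $\{h':h'^Tv\le3\rho/4\}$.

*Case 2:* Otherwise, let $\ell$ be the linearization obtained at $x$. Add $s_\ell$ to $\mathcal C$ and intersect $V$ with $\{v':\ell(w+v')\le0\}$.

**Lemma 4.** *Procedure B terminates after $O(m^\alpha\Lambda^3)$ evaluations, and (7) holds.*

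**Proof.** (a) We show that $G$ always contains every $h_\ell$. For $v=y-w\in V$, we have

$$g^Tv=-\ell(w)-s_\ell(\hat y). \tag{10}$$

Hence (3) and (6) give $|h_\ell^Tv|\le1+2H\le3H$, which proves the claim for the initial set. In Case 1, every linearization satisfies $\ell(w)+4g^Tv/(3\rho)\le2\delta$, that is, $h_\ell^Tv\le3\rho/4$. Thus no $h_\ell$ is removed.

(b) Fix $\rho$ and note that $\rho\ge4$. When the work with this value starts, $h^Tv\le9\rho/8$ on $G\times V$. Both sets only shrink afterwards.

Let $(h_j,v_j)$ be the successive pairs that lead to Case 1. Then $h_j^Tv_j>\rho$, and for $i<j$ we have $h_j^Tv_i\le3\rho/4$ and $h_i^Tv_j\le9\rho/8$. Thus Lemma 3 applies to $(h_j/\rho,v_j)$ with $A=4H/R$.

Now let $(\ell_j,v_j)$ be the successive pairs from Case 2. The inequality $f(x)>2\delta$ gives $h_{\ell_j}^Tv_j>3\rho/4$. For $i<j$, the cut of $\ell_i$ and (3) give $h_{\ell_i}^Tv_j\le1$, while (a) gives $h_{\ell_j}^Tv_i\le9\rho/8$. Since

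$$\frac4{3\rho}\Big(1+\frac{9\rho}8\Big)\le\frac{15}8,$$

Lemma 3 applies to $(4h_{\ell_j}/(3\rho),v_j)$ with the same $A$.

There are $O(\Lambda)$ values of $\rho$, and $(H/R)^{(k-2)/2}=m^\alpha$. This gives the number of evaluations.

(c) On termination, $h_\ell^Tv\le R$ for all $\ell$ and all $v\in V$. By (3) and (10), it follows that $s_\ell(\hat y)\ge-(R+1)s_\ell(Z^0)$. The functionals in $\mathcal S_0$ are nonnegative at $\hat y$, so (7) holds. $\square$

## 4 Global convergence and the number of sweeps

We first show that the iterates stay in the interior. This does not require the level to be attainable.

**Lemma 5.** *In every cycle, each element has at most $E$ anchors, and all of them are admissible. If $Z$ is one of these anchors, then $s(Z_i+U_i)\ge s(Z)/2$ for all $s\in\mathcal S$ at all later times in the cycle. A completed cycle produces a point $w^+\in X$ with $F(w^+)\le\delta/2$.*

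**Proof.** (a) Consider a step made with an admissible anchor $Z$. Before the step, $U$ is a nonnegative combination of vectors that satisfy the cuts in $\mathcal B$, and $|U|_Z<1$. Hence $s(U)\ge-\kappa s(Z)$ by (6).

If the element is heavy, then $|U+\lambda\hat y|_Z\le1$, so the same bound holds after the step. If it is not heavy, then (7) and $T\ge4R/\kappa$ give

$$\lambda s(\hat y)\ge-\frac{2R}Ts(Z^0)\ge-\frac{4R}Ts(Z)\ge-\kappa s(Z).$$

In both cases, the vector $Z'=Z+U+\lambda\hat y$ satisfies

$$s(Z')\ge(1-2\kappa)s(Z)\qquad\forall s\in\mathcal S . \tag{11}$$

Since $(1-2\kappa)^E\ge1/2$, the first $E$ changes of the anchor preserve admissibility.

(b) Suppose that $Z'$ becomes the new anchor in one of these changes. Then $s(Z')\ge2s(Z)$ for some $s\in\mathcal B$. By (11), the set $P'=(1-2\kappa)P(\mathcal S,Z')$ is contained in $P=P(\mathcal S,Z)$. Lemma 1 with $\phi(p)=1-p(Z')$ and $\theta=1$ gives

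$$(1-2\kappa)^d\operatorname{vol}P(\mathcal S,Z')\le(1-2^{-d})\operatorname{vol}P(\mathcal S,Z).$$

For large $C_1$ we have $(1-2\kappa)^d\ge1-2^{-d-1}$. Each change therefore multiplies the volume by at most $1-2^{-d-1}$. For large $C_1$, $E$ such changes would contradict (9). Thus there are at most $E$ anchors. The second assertion follows by applying (11) at most $E$ times.

(c) At the end of the cycle, $Z_i+U_i=(4w^+,4,2\delta)$. All functionals $s_\ell$ are positive at this vector, so (2) gives $f_i(w^+)\le\delta/2$. The point $w^+$ is a convex combination of points of $X$. $\square$

Now suppose that there is a point $x^*\in X$ with $F(x^*)\le0$. It satisfies all cuts. We measure its size relative to a vector $Z$ by

$$\nu_i(Z)=\sup_{s\in\mathcal S_i}\frac{s(\hat x^*)}{s(Z)},$$

where $\mathcal S_i$ is the set $\mathcal S$ of the $i$-th element.

**Lemma 6.** *Let $x^*\in X$ and $F(x^*)\le0$. If a cycle starts with*

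$$\sum_{i=1}^m\nu_i(Z_i^0)\le M, \tag{12}$$

*then it does not fail, and (12) holds at the start of the next cycle.*

**Proof.** (a) By (5) and (12), we have $\sum_i\sigma_i^0(\hat x^*)\le qM$. Thus $x^*$ is always feasible in Step 3. In a given step, write

$$a_i=\sigma_i^0(\hat y),\quad a_i^*=\sigma_i^0(\hat x^*),\quad b_i=\sigma_{Z_i}(\hat y),\quad b_i^*=\sigma_{Z_i}(\hat x^*),\quad r_i'=\max(r_i,a_i).$$

The derivative of (8) at $y$ in the direction $x^*-y$ is nonnegative, so

$$J\sum_i(a_i^*-a_i)\ln\frac{r_i'}{r_i}\ \ge\ \sum_i\frac{b_i^*-b_i}{1+b_i/T}.$$

Moreover, $a_i\ln(r_i'/r_i)=r_i'\ln(r_i'/r_i)\ge r_i'-r_i$. Consequently

$$J\sum_i(r_i'-r_i)+\sum_i\frac{b_i^*}{1+b_i/T}\ \le\ J\sum_ia_i^*\ln\frac{r_i'}{r_i}+\sum_i\frac{b_i}{1+b_i/T}. \tag{13}$$

(b) We sum (13) over the steps of the cycle, including a step that causes failure if there is one. At most $J$ of these steps are short.

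The first term on the right telescopes. Since $r_i$ starts at $H/2\ge2$ and $a_i\le qM$, its sum is at most $JqM\ln(qM)$.

For the second term, consider first the full steps made with a fixed anchor of a fixed element. Those that do not change the anchor have $\sum b_i/T\le q$ by (5). The step that changes it contributes at most $T$. By Lemma 5, all full steps together contribute at most $2EqmT$.

In a short step, admissibility and (6) give

$$b_i\le2q\sup_{s\in\mathcal S_i}\frac{s(\hat y)}{s(Z_i^0)}\le4qa_i .$$

Thus each short step contributes at most $4q^2M$. By (4), the sum of all right-hand sides is at most

$$5q^2MJ\ln(qM)+2EqmT\le\frac{MT}{32q}. \tag{14}$$

(c) Let $n_H$ be the number of elements that are heavy in at least one step. For each of them, $r_i$ increases by at least $H/2$. Hence (13) and (14) give $Jn_HH/2\le MT$, that is, $n_H\le2MK/H$.

Every short step that does not finish the cycle changes the anchor of a heavy element. The number of such steps is therefore at most

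$$En_H\le2EMK/H\le J-2 .$$

So a $J$-th short step never occurs, and the cycle does not fail.

(d) The cycle has at least $3T-J$ full steps. For each $i$, at least $3T-J-E\ge T$ of them do not change the anchor $Z_i$. In such a step, $1+b_i/T\le2q$. Moreover, $b_i^*\ge\nu_i(Z_i)/2$ by (6).

Let $Z_i'=(4w^+,4,2\delta)$ be the final value of $Z_i+U_i$. The next cycle starts from $Z_i^+=(w^+,1,\delta)$. Every $s\in\mathcal S_i$ has a nonnegative coefficient of $\beta$, so Lemma 5 gives

$$s(Z_i^+)\ge s(Z_i')/4\ge s(Z_i)/8 .$$

Therefore $b_i^*\ge\nu_i(Z_i^+)/16$. Using (13) and (14) once more, we obtain

$$\frac T{32q}\sum_i\nu_i(Z_i^+)\le\frac{MT}{32q},$$

which is (12) for the next cycle. $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $k\ge3$ fixed, and let $0<\varepsilon\le1/2$. There is a deterministic method that finds $x\in X$ with $F(x)\le F^*+\varepsilon$ after at most*

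$$m^{\frac12-\frac1{2k-2}}\,\big(\ln(4m/\varepsilon)\big)^{O(k^2)}$$

*sweeps.*

**Proof.** (a) Consider Algorithm 1. It has $O(\Lambda)$ cycles, each with at most $3T+J$ steps. Calls of the procedures for different elements run in the same sweeps. By Lemma 2, a step costs $\Lambda^{O(k^2)}$ sweeps. By Lemma 4, Procedure B costs $O(m^\alpha\Lambda^3)$ sweeps per cycle. The total is $m^\alpha\Lambda^{O(k^2)}$, where $\alpha=1/2-1/(2k-2)$.

(b) By Lemma 5, a returned point satisfies $F(w)\le z+\varepsilon$. Suppose that $F^*\le z$, and let $x^*$ be a minimizer. In the first cycle $\delta=\sqrt k$, so

$$s_\ell(\hat x^*)=-\ell(x^*)\le\sqrt k-\ell(w)\le s_\ell(Z^0).$$

For $s\in\mathcal S_0$ we have $s(\hat x^*)\le2s(Z^0)$. Hence $\sum_i\nu_i(Z_i^0)\le2m\le M$. By Lemma 6, no cycle fails. Thus failure implies $F^*>z$.

(c) Take any $w_0\in X$. The value $F^*$ lies in $[F(w_0)-\sqrt k,F(w_0)]$. Bisect this interval, running Algorithm 1 from $w_0$ with accuracy $\varepsilon/2$ at each midpoint. On failure, raise the lower end to the midpoint; on success, lower the upper end to it. After $O(\Lambda)$ runs, the interval has length at most $\varepsilon/2$. The best point found, including $w_0$, then has the required accuracy. $\square$

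## 5 Lower bound for all methods

The notation of this section is independent of Sections 2–4. We hide a long computation in the elements, so that one sweep reveals only one stage of it. The polytope $X$ describes all possible courses of the computation. The elements single out those that end with the correct result.

The first lemma shows how one element stores $N$ bits.

**Lemma 7.** *Let $N\ge2$ and $0<\omega<1$. There are unit vectors $d_1,\dots,d_N\in R^{k-1}$ with nonnegative coordinates and a number $\eta=cN^{-2/(k-2)}\le1/2$ such that $d_a^Td_{a'}<1-\eta$ for $a\ne a'$, and the following holds. For $I\subset\{1,\dots,N\}$, let*

$$\mathcal K_I=\{(y,t)\in R^{k-1}\times R:\ (1-\eta)\|y\|\le t,\ \ d_a^Ty\le t\ \ \forall a\in I\}.$$

*There are nonnegative convex $C^\infty$ functions $f_I$, with gradients and Hessian matrices of norm at most $1$, such that:*

*(i) $f_I=0$ on $\mathcal K_I$, and $f_I\le\omega^2/2$ implies that the distance from $\mathcal K_I$ is at most $2\omega$;*

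*(ii) for every point of $R^k$ there is an index $a$ such that, near this point, $f_I$ depends on $I$ only through whether $a\in I$.*

**Proof.** (a) The nonnegative part of the unit sphere in $R^{k-1}$ contains $N$ points with mutual distances at least $c'N^{-1/(k-2)}$, where $c'>0$ depends only on $k$. Define the caps

$$D_a=\{y\ne0:\ d_a^Ty\ge(1-\eta)\|y\|\}.$$

A unit vector in $D_a$ is within $\sqrt{2\eta}$ of $d_a$. For small $c$, the caps are therefore disjoint.

(b) Let $y\ne0$ belong to no cap except possibly $D_a$. Put $I'=I\cap\{a\}$, and let $(y',t')$ be the projection of $(y,t)$ onto $\mathcal K_{I'}$. If $y'\ne0$ and $y'\notin D_a$, then only the constraint $(1-\eta)\|y'\|\le t'$ can be active. The optimality conditions then show that $y'$ is a positive multiple of $y$. In every case, $y'$ lies in no cap other than $D_a$, so $(y',t')\in\mathcal K_I$. Hence $(y,t)$ has the same distance from $\mathcal K_I$ as from $\mathcal K_{I'}$.

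(c) Put $e_I=(\operatorname{dist}(\cdot,\mathcal K_I)-\omega)^+$. This is the distance from a convex set. On the strip $\|y\|<\omega/4$, it does not depend on $I$. Indeed, if $t\ge-\omega/2$, the point is within $\omega$ of the ray $\{0\}\times[0,\infty)\subset\mathcal K_I$. If $t<-\omega/2$, then $\|y\|\le(1-\eta)|t|$. The point then lies in the polar cone of $\mathcal K_\emptyset$, and its projection onto $\mathcal K_I$ is the origin.

(d) The Moreau envelope of $e_I$ equals $e_I^2/2$ for $e_I\le1$ and $e_I-1/2$ otherwise. It is convex, and both it and its gradient are Lipschitz continuous with constant $1$. Let $f_I$ be its convolution with a symmetric mollifier of radius less than $\omega$. Then $f_I=0$ on $\mathcal K_I$. By Jensen's inequality, $f_I$ is not smaller than the envelope, which proves (i).

The parts of the caps with $\|y\|\ge\omega/8$ have positive mutual distances. If the radius of the mollifier is small enough, (ii) follows from (b) and (c). $\square$

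The second lemma spreads one bit over many elements.

**Lemma 8.** *Let $r\ge16$ be a power of two and let $g\ge1$ be an integer. Put $W=r^g$ and $\theta=(r/16)^g$. There is a randomized encoding of a bit by $W$ bits, called shares, such that:*

*(i) encodings of different bits differ in at least $\theta$ shares;*

*(ii) the joint distribution of fewer than $\theta$ shares does not depend on the encoded bit;*

*(iii) the possible encodings can be generated share by share, nondeterministically, with $O(rg)$ bits of memory.*

**Proof.** (a) Choose a random $(r/2)\times r$ matrix $A$ over $\mathbb F_2$. At most $2^{0.34r}$ vectors have weight at most $r/16$. With probability at least $1-2^{1-0.16r}>0$, no such vector is a nonempty sum of rows of $A$, and no such vector solves $Av=e_1$. Fix a matrix with both properties.

Encode a bit $\beta$ by a uniformly random solution of $Av=\beta e_1$. Encodings of different bits differ in more than $r/16$ places. Any $r/16$ coordinates of an encoding are uniformly distributed, since no nonzero vector of the row space is supported on them.

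(b) Apply this encoding recursively and independently along an $r$-ary tree of depth $g$. The shares are the bits at the leaves. Property (i) follows by induction.

For (ii), take fewer than $(r/16)^g$ leaves. Fewer than $r/16$ children of the root have at least $(r/16)^{g-1}$ of these leaves below them. The bits of those children are uniform. By induction, the chosen leaves below any other child have a distribution that does not depend on its bit. This proves (ii).

A depth-first traversal of the tree gives (iii). $\square$

We now construct the problems. Fix an integer $h\ge1$ and let $b$ be a large power of two. In the rest of this section, constants may depend on $k$ and $h$. Put

$$T=b^h,\qquad N=b^{h+2},\qquad r=16^{2h+7},\qquad p=2h+1 .$$

Let $\eta$ be given by Lemma 7, and let $g$ be the least integer with $\theta=(r/16)^g\ge b^2/\eta$. Since $b^2/\eta\le Cb^{2h+6}$, we have

$$\eta\theta\ge b^2,\qquad W/\theta=16^g\le Cb,\qquad b^2\le W\le Cb^3/\eta . \tag{15}$$

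*Banks.* A bank stores one bit at each of $NW$ addresses $(a,v)\in\{1,\dots,N\}\times\mathbb F_W$. It has $W^2$ cells, indexed by $\mathbb F_W^2$, with $N$ positions each. Choose distinct polynomials $P_1,\dots,P_N$ over $\mathbb F_W$, of degree at most $h+2$ and with zero constant term. The bit at address $(a,v)$ is encoded by Lemma 8. Its share number $\mu\in\mathbb F_W$ is put in position $a$ of the cell $(\mu,P_a(\mu)+v)$. Every position holds exactly one share, and two different addresses use at most $h+2$ common cells.

Each cell has two elements, labelled $\beta\in\{0,1\}$, each with its own $k$ variables. Element $\beta$ is $f_I$, where $I$ is the set of positions whose share differs from $\beta$. By Lemma 7(ii), an evaluation reveals at most one share, even if it returns all derivatives.

*Stages.* A key is a list of $p$ addresses, and so has $L=p\log_2(NW)=O(\ln b)$ bits. The computation has $T$ stages. Stage $j$ transforms a key $\xi_j$ into a key $\xi_{j+1}$, and $\xi_1$ is fixed.

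Each stage has $T$ blocks of $pL$ banks and uses just one of these blocks. For each bit of $\xi_{j+1}$, it looks up the $p$ addresses of $\xi_j$ in $p$ banks reserved for that bit and adds the results modulo $2$.

*Choice of the block.* Regard the stages, in their natural order, as the leaves of a complete $b$-ary tree of height $h$. The *label* of a node is the list of keys entering the first stages of its ancestors and of the node itself. An inner node has a label of at most $hL$ bits.

At each depth, assign distinct polynomials over $\mathbb F_b$ of degree less than $w=\lceil hL/\log_2b\rceil=O(1)$ to the possible labels. Index the children of a node by $\mathbb F_b$. Give each child, as its colour, the value at its index of the polynomial belonging to the parent's label. The $h$ colours on the path to a stage determine its block. The block of stage $j$ thus depends only on $\xi_1,\dots,\xi_j$.

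*The polytope.* A *run* is an execution in which, at each lookup, an arbitrary bit and an arbitrary encoding of that bit are chosen. The *true run* takes them from the banks.

With a run we associate values of the element variables. Whenever the run chooses a share $\beta$ for position $a$ of a cell, element $\beta$ of that cell gets the value $(d_a,1-\eta)$. All other element variables are zero.

The state of a run consists of counters, the current label, the partly computed key and the memory from Lemma 8(iii). It has $O(\ln b)$ bits. The runs are therefore the source-to-terminal paths of a layered graph of size $b^{O(1)}$, in which each terminal records the final key. Let $X$ consist of the unit flows in this graph together with the element variables, which are linear functions of the flow.

The polytope $X$ does not depend on the contents of the banks. It lies in the unit cube and has a description of size $b^{O(1)}$. Its points are convex combinations of runs. The true run puts the variables of every element in its cone, so $F^*=0$.

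By (15), the number of elements is

$$m_0=2pLT^2W^2\le T^{2k/(k-2)}\,b^{15} \tag{16}$$

for large $b$. Given $m\ge m_0$, we add zero elements to reach $m$, and use $\omega=1/(8m)$ in Lemma 7.

Consider two runs. Call a stage a *fork* if its labels in the two runs are equal but its outgoing keys differ. Call it a *collision* if its labels differ but its blocks are equal.

**Lemma 9.** *For any two runs, the number of collisions is at most $2hbw^h$ times the number of forks.*

**Proof.** (a) Suppose that a node has different labels in the two runs. Then so do all its descendants. At most $w$ of its children have the same colour in both runs, since the two polynomials are distinct. By induction, there are at most $w^h$ collisions below this node.

(b) Consider a maximal interval of stages with different labels, and let it start at stage $j$. Then $j>1$, and stage $j-1$ has equal labels. Every entry of the label of stage $j$ is either an entry of the label of stage $j-1$ or the key $\xi_j$. Hence stage $j-1$ is a fork.

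The interval is a union of the leaf sets of at most $2hb$ nodes. Each of these nodes has different labels in the two runs, because the label of its first leaf is its own label with the last entry repeated. By (a), the interval contains at most $2hbw^h$ collisions. Different intervals are preceded by different forks. $\square$

**Lemma 10.** *Let $b$ be large. If $x\in X$ and $F(x)\le1/(128m^2)$, then more than half of the flow in $x$ ends at terminals that record the true final key.*

**Proof.** (a) We define a linear function $\Phi$ of the element variables. For every share $\beta$ used by the true run, in position $a$ of some cell, include the term $t-d_a^Ty$. Here $(y,t)$ are the variables of element $1-\beta$ of that cell. The term is nonnegative on the cone of this element, and no element occurs twice.

By Lemma 7(i), the variables of every element at $x$ are within $1/(4m)$ of its cone. Hence

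$$\Phi(x)\ge-\sqrt2/4>-1/2 . \tag{17}$$

(b) We evaluate $\Phi$ at an arbitrary run, comparing it with the true run lookup by lookup.

- If the blocks differ, the contribution is zero.
- If the blocks are equal and the addresses differ, there are at most $h+2$ common cells, so the contribution is at most $h+2$.
- If both block and address are equal, the contribution is $-\eta$ times the number of differing shares.

A stage with equal labels has equal blocks and equal addresses. Its contribution is therefore nonpositive. At a fork, some lookup has a different bit, so the contribution is at most $-\eta\theta\le-b^2$.

Let $n_f$ be the number of forks. By Lemma 9, the value of $\Phi$ at the run is at most

$$n_f\big(2hbw^h\cdot pL(h+2)-b^2\big)\le-n_f$$

for large $b$, since $L=O(\ln b)$.

(c) Thus $\Phi\le0$ at every run. A run with a wrong final key has a fork, namely the first stage with a wrong outgoing key, so $\Phi\le-1$ there. Writing $x$ as a convex combination of runs and using (17) gives the assertion. $\square$

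**Theorem 2.** *Let $k\ge3$ and $\gamma>0$. For every sufficiently large $m$, there is a finite family of problems (1) with $m$ elements that satisfy Assumptions 1 and 2 and have the following properties.*

*(i) All the problems have $F^*=0$ and the same polytope $X$. This polytope has at most $m^{C}$ variables and constraints, where $C$ depends on $k$ and $\gamma$.*

*(ii) The elements are infinitely differentiable, have Hessian matrices of norm at most $1$, and depend on disjoint sets of variables.*

*(iii) Let a deterministic or randomized method use at most $m^{1/2-1/k-\gamma}$ sweeps, in which it may receive derivatives of all orders. Then, on some problem of the family, it returns a point $x\in X$ with $F(x)\le1/(128m^2)$ with probability at most $1/3$.*

**Proof.** (a) Choose $h$ so large that

$$\Big(\frac{2k}{k-2}+\frac{15}h\Big)^{-1}>\frac12-\frac1k-\gamma .$$

Given $m$, let $b$ be the largest power of two for which the right-hand side of (16) does not exceed $m$. Then $T-1\ge m^{1/2-1/k-\gamma}$ for large $m$. The family consists of the problems given by all possible contents of the banks. Properties (i) and (ii) hold by construction.

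Fill the banks with independent uniform bits, encoded independently. By averaging over the randomness of the method, it suffices to bound the success probability of a deterministic method that makes $T-1$ sweeps.

(b) We give the method, at each evaluation, the whole share identified by Lemma 7(ii). We also give it the entire contents of stage $j$ after sweep $j$.

Call a stored bit *open* if at least $\theta$ of its shares have been read by evaluations, and *closed* otherwise. At most $2TW^2$ shares of a bank are ever read in this way. By (15), the fraction of open bits in any bank is at most

$$\phi=\frac{2TW^2}{\theta NW}\le\frac Cb .$$

Condition on the information available after sweep $j$. This fixes some shares and imposes no other condition. The stored bits remain independent. By Lemma 8(ii), the closed bits of stages after $j$ remain uniform.

(c) After sweep $j$, where $0\le j\le T-1$, the key $\xi_{j+1}$ and the block of stage $j+1$ are known. Let $\mathcal E_j$ be the event that, at this time, each bit of $\xi_{j+2}$ has a closed bit among its $p$ summands. The event $\mathcal E_0$ is certain. On $\mathcal E_j$, the key $\xi_{j+2}$ is conditionally uniform.

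Let $j\le T-2$. The shares read in sweep $j+1$ are determined by the information available before that sweep. So is the set of bits of stage $j+2$ that are open after it. For a fixed block of stage $j+2$ and a fixed bit of its outgoing key, all $p$ summands are open with conditional probability at most $\phi^p$ on $\mathcal E_j$. Summing over blocks and bits, we obtain

$$\Pr(\mathcal E_j\text{ holds and }\mathcal E_{j+1}\text{ fails})\le TL\phi^p .$$

Hence $\mathcal E_{T-1}$ fails with probability at most $T^2L\phi^p=O(b^{-1}\ln b)$.

(d) On $\mathcal E_{T-1}$, the final key $\xi_{T+1}$ is uniform given all the information of the method. By Lemma 10, a successful output determines this key. The success probability is therefore at most $O(b^{-1}\ln b)+2^{-L}$, which is less than $1/3$ for large $m$. $\square$

## 6 Consequences and remarks

The two theorems carry over to the usual additive form of partial separability.

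**Corollary 1.** *Let Assumptions 1 and 2 hold, with $k\ge3$ fixed. The mean $m^{-1}\sum_if_i$ can be minimized over $X$ to accuracy $\varepsilon$ in $m^{1/2-1/(2k)}\Lambda^{O(k^2)}$ sweeps. For every $\gamma>0$ and large $m$, accuracy $1/(128m^3)$ cannot be guaranteed with probability greater than $1/3$ in $m^{1/2-1/k-\gamma}$ sweeps.*

**Proof.** Take $w_0\in X$ and introduce variables $t_i$ with $|t_i-f_i(w_0)|\le\sqrt k$. For a level $z$, add the explicit constraint $m^{-1}\sum_it_i\le z$. The mean attains a value at most $z$ if and only if $\max_i(f_i(x)-t_i)$ attains a nonpositive value under these constraints. After rescaling by constants, this is a problem (1) with elements of $k+1$ variables. Theorem 1 and bisection on $z$ give the first assertion.

The elements in Theorem 2 are nonnegative and vanish simultaneously at the true run. Their maximum is at most $m$ times their mean, which gives the second assertion. $\square$

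Theorems 1 and 2 place the optimal exponent of $m$ between $1/2-1/k$ and $1/2-1/(2k-2)$. We have not closed this gap.

Both results concern evaluations only. Algorithm 1 solves an explicit convex program in every step, its logarithmic factors are large, and we make no claim about its practical efficiency. It uses fewer sweeps than path following, but more element evaluations in total than the sequential method in [8]. Theorem 1 relies on convexity, so it does not cover the nonconvex problems of [15].

In both theorems, $m$ counts the elements and not the explicit linear constraints. If those constraints are counted as well, Theorem 1 remains valid, but our construction gives a smaller exponent in the lower bound.
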